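# Short proofs that attention sinks are cheaper than diagonal patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the cost separation between attention sinks and diagonal attention due to Súkeník, López Amado, Lampert and Mondelli. We prove both of its forms, for the backcopy task and for the generic clustered task, under the original hypotheses and with bounds that are at least as strong. For the backcopy task, the value of the sink switches the MLP on, and a single test vector gives the lower bound. The value and MLP cost then falls from $O(C(r+D))$ to $O(r+C+D)$, where $r$ is the positional rank and $C,D$ count the copy-paste and dormant tokens. For the clustered task, we write down the weight matrices themselves and bound their cost by one Frobenius inequality, without nuclear norms.

## 1 Introduction

Many attention heads in trained transformers place most of their weight on the beginning-of-sequence (BOS) token, a pattern called an *attention sink* [2]. It keeps *dormant* tokens from reading their context, while the head remains active on other tokens [3]. *Diagonal attention*, in which a dormant token attends to itself, would serve the same purpose.

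Súkeník et al. [1] explain the preference for sinks by comparing the squared weight norms that the two patterns require. Their main result is a cost separation, stated for two tasks [1, Theorems 7.1 and 7.2]. Its proof works with products of weight matrices and passes back to the weights through the variational formula for the nuclear norm. Working with the weights directly removes most of this machinery. Our contributions are as follows.

- Section 4 builds an MLP that is off by default and is switched on by a fixed tag. All tagged states have the same norm, so no estimate of the normalization is needed.
- Section 5 proves [1, Theorem 7.1], with the sink supplying the tag. The lower bound follows one scalar sequence, in place of a pairing of tokens and a chain of matrix norms.
- Section 6 proves [1, Theorem 7.2]. A table with six entries replaces the pseudo-inverse construction and its nuclear-norm estimates. The lower bound comes from $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$.

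No result of [1] is assumed. Beyond elementary inequalities, we use one singular value decomposition and Gershgorin's theorem. The separate results of [1] on oversmoothing and hard attention switches are not treated here.

## 2 Related work

**Attention sinks and diagonal patterns.** Guo et al. [3] introduce the bigram-backcopy task, and Ran-Milo [4] proves that sinks are necessary for a related task. The only earlier proof of the cost separation that we know is in [1], and we keep several of its ideas:

- subtracting two opposite margin inequalities, in both lower bounds;
- the query-key product and the variance estimate, for the backcopy task;
- Gershgorin's bound, and the sharing of a projection between attention and a linear MLP, for the clustered task.

**Tags and gates.** The idea that a sink tags the tokens attending to it is due to Zhang, Khan and Papyan [5]; see also the broadcast sinks of [6]. Gating ReLU units by a flag is standard [7]. The backcopy construction of [1] also uses a gate. There, every hidden unit reads all $C$ copy-paste directions in order to switch off, whereas ours reads one direction in order to switch on.

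**Weight decay and nuclear norm.** The relation between factor norms and the nuclear norm is classical [8], and it is applied to attention in [9, 10]. We need only its constructive half, and only because one backcopy hypothesis is phrased in nuclear norm.

## 3 Problem setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The all-one vector is $\mathbf 1$, and $\Pi_F$ is the orthogonal projector onto the span of $F$. Let $\sigma$ be the ReLU and $\operatorname{RMS}(y)=\sqrt d\,y/\|y\|$.

**Model.** We use the single-head hard-attention block of [1]. The inputs $x_0,\dots,x_T\in\mathbb R^d$ have norm $\sqrt d$, and $x_0$ is BOS. A query $x_t$ gives a key $x_s$, $s\le t$, the score
$$\frac{\langle W_Qx_t,W_Kx_s\rangle}{\sqrt d}=\frac{x_t^\top W_{QK}x_s}{\sqrt d},\qquad W_{QK}=W_Q^\top W_K .$$
A pattern prescribes a set of keys for each query, and BOS always attends to itself. The prescribed keys must share one score, which exceeds every competing score by at least $\kappa>0$. If $\bar x_t$ is their average, the block computes
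$$y_t=x_t+W_OW_V\bar x_t,\qquad \text{output}_t=y_t+g(\operatorname{RMS}(y_t)),\qquad g(z)=W_2\,\sigma(W_1z+b_1)+b_2 .$$
The four attention matrices are $d\times d$.

**Representations and cost.** A sink or diagonal *representation* of a task realizes the corresponding pattern and produces the required outputs on every input sequence. Its *cost* is the sum of the squared Frobenius norms of $W_Q,W_K,W_V,W_O,W_1,W_2$. As in [1], biases are not penalized. Unused hidden units are set to zero.

## 4 Warm-up: How a tag switches an MLP on

Normalized states are bounded, so a negative bias keeps all hidden units off until a tag overcomes it. The next statement, proved in Appendix A, makes this precise.

**Proposition 4.1.** *Let $F\subset\mathbb R^d$ be a subspace of dimension $n$, and let $h\perp F$ be a unit vector. There is an MLP $g$ of width $n+1$ and cost at most $11n+9$ such that the map $y\mapsto y+g(\operatorname{RMS}(y))$*

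*(i) fixes every $y\ne0$ with $h^\top y\ge0$;*

*(ii) sends $x-\sqrt d\,h$ to $x+\Pi_Fx$ whenever $x\perp h$ and $\|x\|=\sqrt d$.*

Thus the MLP erases the tag $-\sqrt d\,h$ and doubles the component of the tagged token in $F$.

## 5 Sink vs. diagonal patterns for the backcopy task

**Task.** Let $\mathcal C$ and $\mathcal D$ be disjoint sets of $C\ge1$ copy-paste tokens and $D\ge1$ dormant tokens. The directions $h_0$ and $h_i$, $i\in\mathcal C\cup\mathcal D$, are orthonormal. The unit vectors $p_1,\dots,p_T$ are orthogonal to them and span a space $E$ of dimension $r$. BOS is $x_0=\sqrt d\,h_0$, and token $i$ at position $t$ is $x_t=\sqrt{d/2}\,(h_i+p_t)$. The inputs are all sequences with a dormant token at position 1.

The required output is $x_0$ on BOS, $2x_t$ on a dormant token, and $x_t+x_{t-1}$ on a copy-paste token. Copy-paste tokens attend to their predecessor. Dormant tokens attend to BOS in the sink pattern and to themselves in the diagonal pattern.

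**Positional assumptions.** Let $B,L\ge1$ and $\gamma\in(0,1]$. The matrix $P$ with rows $p_t^\top$ satisfies $\|P\|^2\le BT/r$. There is a linear map $R:E\to E$, extended by zero on $E^\perp$, with $\|R\|_*\le Lr$, $p_1^\top Rp_1\le1$, and
$$p_{t-1}^\top Rp_t=1,\qquad p_s^\top Rp_t\le1-\gamma\qquad(2\le t\le T,\ 1\le s\le t,\ s\ne t-1).$$

**Theorem 5.1.** *Let $T\ge3$, let the MLP width be at least $r+D+1$, and put $\bar m=2CD/(C+D)$. Some sink representation has cost at most*
$$U_{\rm sink}=\frac{2\kappa}{\sqrt d}\left[\frac{2Lr}{\gamma}+\sqrt{2D}\Big(1+\frac1\gamma\Big)\right]+13(r+D)+2C+10,$$
*and every diagonal representation has cost at least*
$$L_{\rm diag}=2\sqrt{\frac23}\,\kappa\sqrt{\frac{\bar m\,r(T-1)(T-2)}{dB}} .$$
*In particular, the sink is cheaper whenever $U_{\rm sink}<L_{\rm diag}$.*

This result, proved in Appendix B, implies [1, Theorem 7.1] and its full version [1, Theorem D.1]. Their lower bound has $\min\{C,D\}\le\bar m$ in place of $\bar m$. Their upper bound has the same first term, followed by
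$$(5+25C)(r+D)+27C\ \ge\ 13(r+D)+2C+10 .$$
Our sink has a nonzero value, which those theorems permit. Remark B.1 recovers their bound with a zero value as well.

**Summary.** A sink handles dormant tokens with one rank-one term in the scores and one in the values. Diagonal attention forces a linear function of $p_t$ to increase at every step, which makes even the operator norm of $W_{QK}$ large.

## 6 Sink vs. diagonal patterns for the clustered task

**Task.** Let $\mathcal S=\{b,\bar d_1,\dots,\bar d_C,c_1,\dots,c_C\}$ consist of vectors of norm $\sqrt d$ whose pairwise inner products are at most $\phi d$ in absolute value. Here $b$ is BOS and the $c_k$ are the copy-paste tokens. The dormant tokens of group $k$ are
$$d_{ki}=\lambda\bar d_k+\eta_{ki},\qquad \eta_{ki}\perp\mathcal S,\qquad\|\eta_{ki}\|=\delta\sqrt d,\qquad\lambda=\sqrt{1-\delta^2}.$$
Let $H$ be the span of all the $\eta_{ki}$, and let $r_\eta=\dim H$.

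The table gives the patterns and the required outputs. In it, $\mu$ is the average of the preceding tokens of group $k$. The coefficient $\theta$ may be any number in $[1-\epsilon,1+\epsilon]$, and it may differ between occurrences.

| query | sink pattern | diagonal pattern | output |
|---|---|---|---|
| $b$ | itself | itself | $b$ |
| $d_{ki}$ | $b$ | itself | $(1+\theta)d_{ki}$ |
| $c_k$, not preceded by group $k$ | $b$ | itself | $c_k$ |
| $c_k$, preceded by group $k$ | those tokens | those tokens | $c_k+\theta\mu$ |

When a token attends to itself, identical copies of it necessarily tie with it and are not counted as competitors. In [1], representations must also satisfy the *centroid condition* $c_k^\top W_{QK}\eta_{li}=0$ for all $k,l,i$. Our construction satisfies it, and the lower bound below does not need it.

Let $\Sigma_D=\sum(d_{ki}-d_{kj})(d_{ki}-d_{kj})^\top$, where the sum runs over all groups $k$ and all unordered pairs $\{i,j\}$ that occur in both orders in the data. We take $\Sigma_D\neq0$, so that $r_{\rm eff}(\Sigma_D)=\operatorname{tr}\Sigma_D/\|\Sigma_D\|$ is defined. The MLP has width at least $r_\eta+C$. This is implicit in [1], whose MLP computes a linear map of that rank.

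**Theorem 6.1.** *Let $2C\phi\le\frac14$, $\phi\le\frac1{20}$, $\delta\le\frac12$ and $\epsilon\ge\frac1{20}$. Some sink representation has cost at most*
$$U_{\rm sink}=12\,\frac{\kappa C}{\sqrt d}+4(r_\eta+C),$$
*and every diagonal representation has cost at least*
$$L_{\rm diag}=\frac{\kappa}{\delta^2\sqrt d}\,r_{\rm eff}(\Sigma_D).$$
*In particular, the sink is cheaper whenever $U_{\rm sink}<L_{\rm diag}$.*

This result, proved in Appendix C.1, implies [1, Theorem 7.2], which has $5(r_\eta+C)$ in the upper bound and also assumes $\epsilon\le\frac14$. Appendix C.2 obtains the complementary bounds of [1, Theorem D.4] by the same method.

**Summary.** A sink only has to recognize the $C$ groups. Diagonal attention also has to separate nearby tokens inside each group, and it pays a factor $\delta^{-2}$ for doing so.

## 7 Concluding remarks

The separation of [1] follows from three devices: *(i)* a tag written by the sink, *(ii)* a test vector comparing the average dormant query with the average copy-paste query, and *(iii)* a table of queries and keys on a well-conditioned basis.

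Like the original theorems, ours concern one block with hard attention. Two questions raised in [1] are not addressed here. Does every sink representation of the clustered task have cost of order at least $r_\eta+C$? Does the separation persist under rotary positional embeddings?

## A Proofs for Section 4

*Proof of Proposition 4.1.* Let $J:\mathbb R^d\to\mathbb R^{n+1}$ map $F$ isometrically onto the hyperplane $\mathbf 1^\perp$ and vanish on $F^\perp$. Then $J^\top J=\Pi_F$, $J^\top\mathbf 1=0$ and $Jh=0$. Every entry of $Jz$ has absolute value at most $\|z\|$. Set
$$W_1=J-\sqrt8\,\mathbf 1h^\top,\qquad b_1=-\sqrt d\,\mathbf 1,\qquad W_2=\sqrt2\,J^\top+\frac{h\mathbf 1^\top}{n+1},\qquad b_2=0 .$$
In each matrix the two summands are Frobenius-orthogonal, so the cost is $n+8(n+1)+2n+\frac1{n+1}\le11n+9$.

Let $z=\operatorname{RMS}(y)$. In case (i), $W_1z+b_1\le Jz-\sqrt d\,\mathbf 1\le0$ entrywise, so $g(z)=0$. In case (ii), $z=(x-\sqrt d\,h)/\sqrt2$, so
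$$W_1z+b_1=Jx/\sqrt2+\sqrt d\,\mathbf 1\ge0 .$$
Applying $W_2$ gives $g(z)=\Pi_Fx+\sqrt d\,h$, as required. $\square$

## B Proofs for Section 5

*Proof of Theorem 5.1.*

**Sink upper bound.** With $h_{\mathcal D}=\sum_{i\in\mathcal D}h_i$, take
$$W_{QK}=\frac{\kappa}{\sqrt d}\left[\frac2\gamma R^\top+\sqrt2\Big(1+\frac1\gamma\Big)h_{\mathcal D}h_0^\top\right].$$
A query at position $t$ gives the key at position $s\ge1$ the score $\frac\kappa\gamma p_s^\top Rp_t\le\frac\kappa\gamma$. A dormant query gives BOS the score $\frac\kappa\gamma+\kappa$, so it selects BOS. A copy-paste query gives its predecessor $\frac\kappa\gamma$. It gives every other key at most $\frac\kappa\gamma-\kappa$, including BOS, whose score is $0$.

Splitting the singular values of $W_{QK}$ evenly between $W_Q$ and $W_K$ costs $2\|W_{QK}\|_*$. By the triangle inequality, this is at most the first term of $U_{\rm sink}$.

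Let $F=E+\operatorname{span}\{h_i:i\in\mathcal D\}$, of dimension $n=r+D$, and let $h$ be any one copy-paste direction. Let $\Pi$ be the orthogonal projector onto $F+\operatorname{span}\{h_i:i\in\mathcal C\}$. Set
$$W_V=\Pi-hh_0^\top,\qquad W_O=\Pi,$$
at cost $2(n+C)+1$. The value of BOS is then $-\sqrt d\,h$, and every other token is its own value.

Use the MLP of Proposition 4.1. A copy-paste token has $y_t=x_t+x_{t-1}\ne0$ and $h^\top y_t\ge0$, so its output is $x_t+x_{t-1}$. Every other token has $y_t=x_t-\sqrt d\,h$ with $x_t\perp h$, so its output is $x_t+\Pi_Fx_t$. This equals $2x_t$ on dormant tokens and $x_0$ on BOS. The value, output and MLP matrices together cost at most $13n+2C+10$.

**Diagonal lower bound.** For $t\ge3$, place the same token $i$ at positions $t-1$ and $t$. The query at $t$ scores itself above its predecessor by
$$\tfrac{\sqrt d}{2}\,(h_i+p_t)^\top W_{QK}(p_t-p_{t-1}).$$
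This is at least $\kappa$ for $i\in\mathcal D$ and at most $-\kappa$ for $i\in\mathcal C$. Average over each class and subtract. The query's positional term cancels, and we get $f_t-f_{t-1}\ge1$, where
$$f_t=\frac{\sqrt d}{4\kappa}\,v^\top W_{QK}\,p_t,\qquad v=\frac1D\sum_{i\in\mathcal D}h_i-\frac1C\sum_{i\in\mathcal C}h_i,\qquad\|v\|^2=\frac2{\bar m}.$$
Hence, for independent uniform $s,t\in\{2,\dots,T\}$,
$$\mathbb E f_t^2\ \ge\ \tfrac12\mathbb E(f_s-f_t)^2\ \ge\ \tfrac12\mathbb E(s-t)^2=\frac{T(T-2)}{12}.$$
The $f_t$ are the entries of $\frac{\sqrt d}{4\kappa}PW_{QK}^\top v$, so
$$\frac{T(T-1)(T-2)}{12}\le\sum_{t=2}^Tf_t^2\le\frac d{16\kappa^2}\cdot\frac{BT}r\cdot\frac2{\bar m}\,\|W_{QK}\|^2 .$$
This rearranges to $L_{\rm diag}\le2\|W_{QK}\|$. Finally, $2\|W_{QK}\|\le\|W_Q\|_F^2+\|W_K\|_F^2$. $\square$

**Remark B.1 (A sink with zero value).** To have $W_OW_Vx_0=0$, keep $W_{QK}$ and take $W_V=W_O=\Pi$. With $J$ from Appendix A and $h_{\mathcal C}=\sum_{i\in\mathcal C}h_i$, use the following form of the gate in [1]:
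$$g(z)=3J^\top\sigma\Big(\tfrac13Jz+\big(\tfrac{\sqrt d}3-2h_{\mathcal C}^\top z\big)\mathbf 1\Big).$$
On BOS and dormant tokens, $z=x_t$ and $h_{\mathcal C}^\top z=0$. All preactivations are then nonnegative, and $g(z)=\Pi_Fx_t$. On copy-paste tokens, $h_{\mathcal C}^\top y_t\ge\sqrt{d/2}$ and $\|y_t\|\le2\sqrt d$. Hence $h_{\mathcal C}^\top z\ge\sqrt d/3$ and $g(z)=0$. The value, output and MLP cost is
$$2(n+C)+\tfrac n9+4C(n+1)+9n\le(5+25C)n+27C.$$

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

**Sink upper bound.** The Gram matrix of $\mathcal S$ has diagonal $d$, and its absolute off-diagonal row sums are at most $2C\phi d\le d/4$. By Gershgorin's theorem, its eigenvalues lie in $[3d/4,5d/4]$. So $\mathcal S$ is linearly independent, and a linear map can be prescribed freely on it. Since $\sum_{x\in\mathcal S}xx^\top$ has the same nonzero eigenvalues, every matrix $W$ satisfies
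$$\frac{3d}4\|W\Pi_{\mathcal S}\|_F^2\le\sum_{x\in\mathcal S}\|Wx\|^2\le\frac{5d}4\|W\Pi_{\mathcal S}\|_F^2. \tag{1}$$

*Queries and keys.* Take orthogonal vectors $e_0,\dots,e_C$ of squared norm $\kappa\sqrt d$. Let $W_Q$ and $W_K$ vanish on $\mathcal S^\perp$, and set:

| $x$ | $b$ | $\lambda\bar d_k$, hence every $d_{ki}$ | $c_k$ |
|---|---|---|---|
| $W_Qx$ | $0$ | $e_0$ | $e_0+2e_k$ |
| $W_Kx$ | $e_0$ | $e_k$ | $0$ |

A dormant query scores $\kappa$ on BOS and $0$ elsewhere. The query $c_k$ scores $2\kappa$ on group $k$, $\kappa$ on BOS and $0$ elsewhere. This is the sink pattern. By (1) and $\lambda^2\ge\frac34$, the two matrices cost at most
$$\frac{4\kappa}{3\sqrt d}\Big(1+\frac{2C}{\lambda^2}+5C\Big)\le12\,\frac{\kappa C}{\sqrt d}.$$

*Values and MLP.* Put $n=r_\eta+C$. Let $N$ be the linear map that fixes every vector of $H$ and every $\bar d_k$, and annihilates $b$, every $c_k$, and $(\mathcal S\cup H)^\perp$. By (1), $\|N\|_F^2\le r_\eta+\frac43C\le\frac43n$. Let the columns of $U\in\mathbb R^{d\times n}$ be an orthonormal basis of its range, and set
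$$W_V=\tfrac12N,\qquad W_O=UU^\top,\qquad W_1=U^\top N,\qquad W_2=\tfrac{21}{20}U.$$
These cost at most $\big(\frac13+1+\frac43+(\frac{21}{20})^2\big)n\le4n$. Take $b_1=\sqrt d\,\|N\|\mathbf 1$ and $b_2=-W_2b_1$. On normalized states all preactivations are then nonnegative, so $g(z)=\frac{21}{20}Nz$.

*Outputs.* A token $x$ that attends to BOS has output $x+\frac{21}{20}Nx$. This is $x$ for $x\in\{b,c_k\}$ and $(1+\frac{21}{20})x$ for dormant $x$, as required.

In the remaining case, $y=c_k+\mu/2$, and the output is $c_k+\theta\mu$ with
$$\theta=\frac12+\frac{21}{40\rho},\qquad\rho^2=\frac{\|y\|^2}d=1+\frac{\langle c_k,\mu\rangle}d+\frac{\|\mu\|^2}{4d}.$$
We have $|\langle c_k,\mu\rangle|=\lambda|\langle c_k,\bar d_k\rangle|\le d/20$ and $\|\mu\|^2\le d$, so $0.95\le\rho^2\le1.3$. Hence $\frac{21}{22}\le\rho\le\frac76$, which is equivalent to $|\theta-1|\le\frac1{20}$.

**Diagonal lower bound.** Let $u=d_{ki}-d_{kj}\ne0$ be a difference occurring in $\Sigma_D$. Each of the two tokens prefers itself to the other, so
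$$\langle W_Qd_{ki},W_Ku\rangle\ge\kappa\sqrt d,\qquad\langle W_Qd_{kj},W_Ku\rangle\le-\kappa\sqrt d.$$
Subtracting, and using $\|u\|\le2\delta\sqrt d$, we get
$$\|W_Qu\|^2+\|W_Ku\|^2\ge2\langle W_Qu,W_Ku\rangle\ge4\kappa\sqrt d\ge\frac{\kappa}{\delta^2\sqrt d}\|u\|^2.$$
Sum over the pairs. We have $\sum\|u\|^2=\operatorname{tr}\Sigma_D$, and $\sum\|Wu\|^2=\operatorname{tr}(W\Sigma_DW^\top)\le\|\Sigma_D\|\,\|W\|_F^2$ for every $W$. Therefore $\|W_Q\|_F^2+\|W_K\|_F^2\ge L_{\rm diag}$. $\square$

### C.2 Complementary bounds

The next bounds are not needed for Theorem 6.1. Together with it, they imply all four parts of [1, Theorem D.4]. As in the proof given there, we assume the centroid condition and that each $c_k$ occurs after some token of group $k$. Let $\Delta$ be the least squared distance between distinct dormant tokens of one group that occur in a common sequence.

**Proposition C.1.** *Under the assumptions of Theorem 6.1:*

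*(i) every sink representation costs at least $\frac{4\kappa C}{5\sqrt d}$, and every diagonal representation costs at least $L_{\rm diag}+\frac{4\kappa C}{5\sqrt d}$;*

*(ii) some diagonal representation costs at most $12\frac{\kappa C}{\sqrt d}+\frac{4\kappa\sqrt d}{\Delta}r_\eta+3(r_\eta+C)$.*

*Proof.* (i) In both patterns, $c_k$ prefers a token of group $k$ to itself. By the centroid condition,
$$\kappa\sqrt d\le\langle W_Qc_k,W_K(\lambda\bar d_k-c_k)\rangle\le\|W_Qc_k\|^2+\tfrac12\|W_K\bar d_k\|^2+\tfrac12\|W_Kc_k\|^2 .$$
Summing over $k$ and applying (1) gives $\|W_Q\Pi_{\mathcal S}\|_F^2+\|W_K\Pi_{\mathcal S}\|_F^2\ge\frac{4\kappa C}{5\sqrt d}$. The diagonal argument of Appendix C.1 applies equally to $W_Q\Pi_H$ and $W_K\Pi_H$, because every $u$ lies in $H$. Since $H\perp\mathcal S$, the two bounds add.

(ii) Take $2C$ orthogonal vectors $e_k,e_k'\in\operatorname{span}\mathcal S$ of squared norm $\kappa\sqrt d$, and set:

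| $x$ | $b$ | $\lambda\bar d_k$ | $c_k$ |
|---|---|---|---|
| $W_Qx$ | $0$ | $e_k$ | $2e_k+e_k'$ |
| $W_Kx$ | $0$ | $e_k$ | $e_k'$ |

Let both maps multiply $H$ by $(2\kappa\sqrt d/\Delta)^{1/2}$ and vanish on $(\mathcal S\cup H)^\perp$.

The query $c_k$ scores $2\kappa$ on group $k$, $\kappa$ on itself and $0$ elsewhere. The query $d_{ki}$ scores at least $\kappa$ on itself and $0$ on non-dormant keys. Its margin over a different dormant key $d_{lj}$ is $\kappa\|\eta_{ki}-\eta_{lj}\|^2/\Delta$, plus $\kappa$ if $l\ne k$. In either case the margin is at least $\kappa$.

By (1), the two matrices cost at most
$$\frac{4\kappa}{3\sqrt d}\Big(\frac{2C}{\lambda^2}+6C\Big)+\frac{4\kappa\sqrt d}\Delta r_\eta\le12\frac{\kappa C}{\sqrt d}+\frac{4\kappa\sqrt d}\Delta r_\eta .$$
Finally, $W_V=N$, $W_O=UU^\top$ and $g=0$ give the required outputs with $\theta=1$, at cost at most $\frac73(r_\eta+C)$. $\square$
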